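\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\QQ}{\mathfrak{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Tracking SDDP: dimension-free complexity with accuracy exponent at most four for any number of stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose Tracking SDDP, which keeps the stage problems and the cuts of Stochastic Dual Dynamic Programming and changes the choice of trial points. For convex problems with $T$ stages, at most $S$ scenarios, and costs that are Lipschitz in the incoming state, it reaches an optimality gap $\eps$ in $O(ST^4\eps^{-4})$ expected iterations. This bound depends neither on the state dimensions nor on the scenario probabilities. The exponent of $1/\eps$ drops to $4-2^{3-T}$ when each cost is strongly convex in the current decision, and to $2$ under a joint form of strong convexity. The dimension-free bound of Barros and Guigues for Bidirectional SDDP requires strong convexity and is exponential in $S\eps^{-(2^{T-1}-1)}$. In the convex case, we show that the exponents of $S$, $T$ and $1/\eps$ in our bound cannot be lowered by any rule for choosing trial points that satisfies the usual linear span condition.
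\end{abstract}

\noindent{\bf Keywords:} multistage stochastic optimization, SDDP, iteration complexity, lower bounds.

\noindent{\bf AMS subject classifications:} 90C15, 90C25, 90C39, 90C60.

\section{Introduction}

This paper presents \emph{Tracking Stochastic Dual Dynamic Programming} (TSDDP), a cutting-plane method for undiscounted convex multistage stochastic programs, and bounds its number of iterations. In SDDP, the solution of a stage problem is also the trial point, that is, the state which is passed to the next stage and at which a cut is built. TSDDP separates the two. Its trial points move slowly and follow the stage solutions only on average. As in SDDP, an iteration samples one scenario and adds one cut per stage, and all nodes of a stage share their cuts.

SDDP is due to Pereira and Pinto \cite{PP} and descends from nested decomposition \cite{Birge}. The complexity bounds of Lan \cite{Lan} and of Zhang and Sun \cite{ZS} are exponential in the state dimension. So is the recent bound of Lecl\`ere \cite{Lec}, which is polynomial in the number $T$ of stages under random sampling. For deterministic strongly convex problems, Barros, Guigues, Liang and Monteiro \cite{BGLM} proved a dimension-free bound of order $(TM^2/(\mu\eps))^{2^{T-1}-1}\log(1/\eps)$, where $M$ and $\mu$ are Lipschitz and strong convexity constants. They asked for a dimension-free bound for SDDP or one of its variants.

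The closest work to ours is the answer of Barros and Guigues \cite{BG}, who introduced Bidirectional SDDP (BSDDP). Let $K$ be the first iteration at which the true cost of the first-stage solution exceeds the lower bound by at most $\eps$. Their main result \cite[Theorem 4.13]{BG} is
\begin{equation}\label{old}
\E[K]\le\sum_{i=1}^{R}p^{-i},\quad
R=1+\Big(\prod_{t=2}^TN_t\Big)\left\lceil\Big(1+\Big[\frac{40}{\eps}\sum_{t<T}\frac{M_t^2}{\mu_t}\Big]^{2^{T-1}-1}\Big)\log\Big(\frac4\eps\sum_{t<T}M_tD_t\Big)\right\rceil .
\end{equation}
Here $N_t$ is the number of realizations at stage $t$, $D_t$ is the diameter of the decision set, and $p$ is the smallest probability of a scenario. For $p<1$, this bound is exponential in the number of scenarios and in a power of $1/\eps$, and that power doubles with each stage.

Let $S=N_2\cdots N_{T-1}$ and $C=2\sum_{t<T}M_tD_t$. For the same criterion, Theorem \ref{main} shows that TSDDP satisfies
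\begin{equation}\label{new}
\E[K]=O\left(S\left[\Big(\frac{TH}{\eps}\Big)^{\gamma}+\Big(\frac{TC}{\eps}\Big)^{2}\right]\right),\qquad 0<\eps\le H,
\end{equation}
with an absolute constant and the following values of $H$ and $\gamma$.
\begin{center}
\begin{tabular}{lcc}
\hline
Stage costs & $H$ & $\gamma$\\ \hline
convex & $\max_{t<T}M_tD_t$ & $4$\\
strongly convex in the decision, as in \cite{BG} & $6\max_{t<T}M_t^2/\mu_t$ & $4-2^{3-T}$\\
a convex function plus $\frac{\mu_t}{2}\|x_t\|^2$ & $6\max_{t<T}M_t^2/\mu_t$ & $2$\\ \hline
\end{tabular}
\end{center}
This improves on \eqref{old} in three ways:
\begin{itemize}
\item[(i)] the bound is linear in the number of scenarios, polynomial in $1/\eps$, and free of $p$;
\item[(ii)] the exponent $2^{T-1}-1$ is replaced by a number that never exceeds $4$, which also improves the deterministic exponent of \cite{BGLM} for every $T\ge4$;
\item[(iii)] strong convexity is no longer required.
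\end{itemize}
Theorem \ref{lower} gives matching lower bounds in the convex case. Corollary \ref{hybrid} shows that a stage with a low-dimensional state restarts the count of scenarios, so that the bound can be polynomial in $T$ even when most stages are high-dimensional.

The method and its analysis use several known ideas. Proximal terms are added to the stage problems of SDDP in \cite{AP,GLT}, whereas we apply a proximal step to the cut model alone. Bounding the movement of a minimizer by the increase of a strongly convex model is classical for bundle methods \cite{Kiw} and is also central to \cite{BG,BGLM}. Enforcing an equality on average by accumulating its violations is the virtual queue technique \cite{Neely}. Sums of Bellman residuals along sampled paths are used in \cite{Lec}, following \cite{Efr}. Finally, dimension-free rates are known for stochastic approximation methods \cite{LZ,ZJ}, and the subgradient method on the deterministic equivalent has exponent $2$ for Lipschitz costs. Those methods do not build cut models of the cost-to-go functions, and our lower bound does not apply to them.

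Section \ref{secform} gives the problem and the assumptions, and Section \ref{secalg} describes TSDDP. The upper and lower bounds are proved in Sections \ref{secan} and \ref{seclow}. All norms are Euclidean.

\section{Problem formulation}\label{secform}

\subsection{Three functional classes}

A stage cost is a function of the current decision $y$ and of the incoming state $x$.

\begin{definition}
Let $M,\mu>0$. The class $\F_0(M)$ consists of the convex functions $G:\R^{n'}\times\R^n\to\R$ such that $G(y,\cdot)$ is $M$-Lipschitz for all $y$. Such a function belongs to
\begin{itemize}
\item[i)] $\F_1(M,\mu)$ if $G(\cdot,x)$ is $\mu$-strongly convex for all $x$;
\item[ii)] $\F_2(M,\mu)$ if $(y,x)\mapsto G(y,x)-\frac\mu2\|y\|^2$ is convex.
\end{itemize}
\end{definition}

Thus $\F_2(M,\mu)\subset\F_1(M,\mu)\subset\F_0(M)$. The class used in \cite{BG} is $\F_1(M,\mu)$.

\subsection{Assumptions and dynamic programming equations}

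Let $T\ge2$. We always assume the following.
\begin{itemize}
\item[(A1)] Each $X_t\subset\R^{n_t}$ is nonempty, convex and compact, with diameter $D_t$. To exclude a trivial case, $D_t>0$ for some $t<T$.
\item[(A2)] The random variables $\xi_2,\dots,\xi_T$ are independent, and the support $\Xi_t$ of $\xi_t$ has $N_t$ elements.
\item[(A3)] $F_1$ is convex and continuous on $X_1$, and $F_t(\cdot,\cdot\,;\xi)\in\F_0(M_{t-1})$ for $2\le t\le T$ and $\xi\in\Xi_t$.
\end{itemize}
Any such problem is said to be of \emph{type 0}. It is of \emph{type $i$}, for $i\in\{1,2\}$, if moreover $F_1$ is $\mu_1$-strongly convex and $F_t(\cdot,\cdot\,;\xi)\in\F_i(M_{t-1},\mu_t)$ for $2\le t<T$ and all $\xi$. The problems of \cite{BG} are of type 1.

We minimize $\E[F_1(x_1)+\sum_{t=2}^TF_t(x_t,x_{t-1};\xi_t)]$ over decisions $x_t\in X_t$ that depend only on $\xi_2,\dots,\xi_t$. Starting from $\Q_T\equiv0$, define for $t=T-1,\dots,1$
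\[
\QQ_t(x;\xi)=\min_{y\in X_{t+1}}F_{t+1}(y,x;\xi)+\Q_{t+1}(y),\qquad \Q_t(x)=\E[\QQ_t(x;\xi_{t+1})].
\]
The optimal value is $\Q_0^*=\min_{X_1}(F_1+\Q_1)$.

Stage $1$ has a single \emph{node}, the root. A node of stage $t+1$ is a pair $(\nu,\xi)$, where $\nu$ is a node of stage $t$ and $\xi\in\Xi_{t+1}$. We set
\[
S=\prod_{t=2}^{T-1}N_t,\qquad C=2\sum_{t=1}^{T-1}M_tD_t .
\]
Every stage $t<T$ has at most $S$ nodes.

\section{TSDDP for $T$-stage convex problems}\label{secalg}

At iteration $k$, the method holds lower models $\Gamma_t^k$ of $\Q_t$, with $\Gamma_T^k\equiv0$. The stage problems are those of SDDP:
\begin{align}
\V_0^k&=\min_{y\in X_1}F_1(y)+\Gamma_1^k(y),\label{root}\\
V_t^k(x;\xi)&=\min_{y\in X_{t+1}}F_{t+1}(y,x;\xi)+\Gamma_{t+1}^k(y),\qquad 1\le t<T.\label{stage}
\end{align}
We write $\V_t^k(x)=\sum_{\xi}\PP(\xi_{t+1}=\xi)V_t^k(x;\xi)$. In particular, $\V_{T-1}^k=\Q_{T-1}$. When a minimizer or a subgradient is not unique, it may be selected by any rule that depends only on the past.

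The parameters depend on the type of the problem through
\[
H=\begin{cases}\max_{t<T}M_tD_t&\text{(type 0)},\\ 6\max_{t<T}M_t^2/\mu_t&\text{(types 1, 2)},\end{cases}
\qquad
\beta_t=\begin{cases}1&\text{(type 0)},\\ 1-2^{1-t}&\text{(type 1)},\\ 0&\text{(type 2)}.\end{cases}
\]
Given $\eps>0$, set for $1\le t<T$
\begin{equation}\label{par1}
\kappa=\max\Big\{1,\frac{4(T-1)H}{\eps}\Big\},\qquad L_t=H\kappa^{\beta_t},\qquad \rho_t=\frac{M_t^2}{L_t},\qquad r_t=\frac{H}{M_t},
\end{equation}
and, with $L=L_{T-1}$,
\begin{equation}\label{par2}
m=\left\lceil S\Big(\frac{\kappa(12L+C)}{H}\Big)^2\right\rceil,\qquad \theta=\sqrt{S/m}.
\end{equation}
These choices give
\begin{equation}\label{par3}
H\le L_t\le L,\qquad \rho_tr_t\le M_t,\qquad \theta\le\tfrac1{12},\qquad \theta(C+12L)\le H/\kappa .
\end{equation}
The iterations are grouped into consecutive \emph{cycles} of length $m$.

\medskip
\noindent\rule{\linewidth}{1pt}

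\noindent\textbf{Tracking Stochastic Dual Dynamic Programming (TSDDP).}

\noindent\rule{\linewidth}{1pt}

\noindent\textbf{Input.} An accuracy $\eps$ and, for $t<T$, a point $x_t^0\in X_t$ and a convex $M_t$-Lipschitz function $\Gamma_t^0$ with $\Gamma_t^0\le\Q_t$ on $X_t$. Obtain the models $\Gamma_t^1$ by running Step 2 with $k=0$, and set $k=1$. Initially no node has a record.

\medskip
\noindent\textbf{Step 1. Forward pass.} Let $\nu_1^k$ be the root and let $y_1^k$ solve \eqref{root}. For $t=1,\dots,T-1$, with $\nu=\nu_t^k$:
\begin{itemize}
\item[a)] If $\nu$ has no record, create the record $(c_\nu,z_\nu)=(y_t^k,y_t^k)$.
\item[b)] Compute the trial point, then move the center $z_\nu$:
\begin{align}
x_t^k&=\argmin\Big\{\Gamma_t^k(x)+\frac{\rho_t}{2}\|x-z_\nu\|^2:\ x\in X_t,\ \|x-c_\nu\|\le r_t\Big\},\label{prox}\\
z_\nu&\leftarrow z_\nu+\theta\,(y_t^k-x_t^k).\label{center}
\end{align}
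\item[c)] Draw a fresh sample $\xi_{t+1}^k$ of $\xi_{t+1}$, set $\nu_{t+1}^k=(\nu,\xi_{t+1}^k)$, and let $y_{t+1}^k$ solve \eqref{stage} for $(x,\xi)=(x_t^k,\xi_{t+1}^k)$.
\end{itemize}

\noindent\textbf{Step 2. Backward pass.} For $t=T-1,\dots,1$, compute for every $\xi\in\Xi_{t+1}$ the value and a subgradient of $V_t^{k+1}(\cdot\,;\xi)$ at $x_t^k$. With $s_t^k$ the probability-weighted mean of these subgradients, set
\begin{equation}\label{cut}
\Gamma_t^{k+1}=\max\big\{\Gamma_t^k,\ \V_t^{k+1}(x_t^k)+\langle s_t^k,\cdot-x_t^k\rangle\big\}.
\end{equation}

\noindent\textbf{Step 3. First-stage solution.} Let $\bar y^k$ be the average of the points $y_1^j$ computed so far in the current cycle. If $m$ divides $k$, erase all records and keep the models. Increase $k$ by one and go to Step 1.

\noindent\rule{\linewidth}{1pt}

\medskip
As in \cite{BG}, accuracy is measured by
\[
e^k=(F_1+\Q_1)(\bar y^k)-\V_0^k .
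\]
This quantity bounds both the suboptimality of $\bar y^k$ and the error of the lower bound $\V_0^k$.

The only optimization problem added to SDDP is \eqref{prox}, which involves no stage cost. For type 0 its ball constraint is redundant. TSDDP stores two vectors per visited node, which is comparable to the trajectory that BSDDP stores per visited scenario.

The reason for Step 1b) is the following. Even under strong convexity, the available bound on the change of a stage solution is the square root of the change of the incoming state (Lemma \ref{sens}). When solutions are passed on as states, these square roots compound, and this produces the exponent $2^{T-1}-1$ in \eqref{old}. In TSDDP, once a record exists, $y_t^k$ enters it only through the small step \eqref{center}. We can therefore control the movement of the trial points at each stage separately. At the same time, $z_\nu$ accumulates the differences $y_t^k-x_t^k$, which lets us control the difference between the two averages.

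\section{Complexity analysis of TSDDP}\label{secan}

We start with the standard properties of the models, which hold for any choice of trial points.

\begin{lemma}\label{basic}
For $1\le t<T$ and $k\ge1$:
\begin{enumerate}
\item $\QQ_t(\cdot\,;\xi)$, $\Q_t$, $\V_t^k$ and $\Gamma_t^k$ are convex and $M_t$-Lipschitz;
\item $\Gamma_t^k\le\Gamma_t^{k+1}\le\Q_t$ on $X_t$, and $\V_0^k\le\V_0^{k+1}\le\Q_0^*$;
\item $\V_t^k(x_t^k)\le\Gamma_t^{k+1}(x_t^k)$;
\item $\Q_t-\Gamma_t^k\le C$ on $X_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from Lemma \ref{value} in the Appendix. By \eqref{cut}, the models are nondecreasing in $k$, hence so are $\V_t^k$ and $\V_0^k$. If $\Gamma_{t+1}^{k+1}\le\Q_{t+1}$ on $X_{t+1}$, then the new cut at stage $t$ lies below $\V_t^{k+1}\le\Q_t$. Induction on $k$, and backward on $t$, gives Item 2. Item 3 holds because $\V_t^k(x_t^k)\le\V_t^{k+1}(x_t^k)\le\Gamma_t^{k+1}(x_t^k)$.

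The initial cut is exact for $\V_t^1$ at $x_t^0$, so $\V_t^1-\Gamma_t^1\le2M_tD_t$ on $X_t$. Also $\Q_t-\V_t^1\le\sup_{X_{t+1}}(\Q_{t+1}-\Gamma_{t+1}^1)$. Backward induction gives $\Q_t-\Gamma_t^1\le2\sum_{s=t}^{T-1}M_sD_s$ on $X_t$, and Item 4 follows by monotonicity.
\end{proof}

Lemmas \ref{ball}--\ref{variance} concern a single cycle. We number its iterations $1,\dots,m$, and all expectations are conditional on the history before the cycle. The first of these lemmas shows that the stage solution is feasible for \eqref{prox}.

\begin{lemma}\label{ball}
If $t<T$ and $\nu=\nu_t^k$, then $\|y_t^k-c_\nu\|\le r_t$.
\end{lemma}

\begin{proof}
For type 0 we have $r_t\ge D_t$. For types 1 and 2, let $j$ be the first visit to $\nu$, so that $c_\nu=y_t^j$, and put $b=M_t\|y_t^k-y_t^j\|$. If $t\ge2$, the points $x_{t-1}^j$ and $x_{t-1}^k$ lie in the same ball of radius $r_{t-1}$, so $M_{t-1}\|x_{t-1}^k-x_{t-1}^j\|\le2H$. For every $t\ge1$, Lemma \ref{sens} then yields
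\[
b^2\le\frac{M_t^2}{\mu_t}(4H+2b)\le\frac H6(4H+2b).
\]
Hence $(b-H)(3b+2H)\le0$, and $b\le H$.
\end{proof}

For a node $\nu$ of stage $t$, let $I_\nu=\{k:\nu_t^k=\nu\}$ and $m_\nu=|I_\nu|$. When $m_\nu>0$, let $\bar y_\nu$, $\bar x_\nu$ and $\hat x_\nu$ be the averages over $k\in I_\nu$ of $y_t^k$, $x_t^k$ and $x_{t-1}^k$, respectively, whenever these points are defined. For $t<T$ put
\[
W_\nu=\sum_{k\in I_\nu}\|y_t^k-\bar y_\nu\|^2,\qquad U_\nu=\sum_{k\in I_\nu}\|x_t^k-\bar y_\nu\|^2 .
\]
The next lemma is the main estimate. It holds on every sample path, and the only property of the points $y_t^k\in X_t$ that it uses is Lemma \ref{ball}.

\begin{lemma}\label{track}
For every visited node $\nu$ of a stage $t<T$,
\[
m_\nu M_t\|\bar y_\nu-\bar x_\nu\|+\sum_{k\in I_\nu}\big[\V_t^k(x_t^k)-\Gamma_t^k(y_t^k)\big]
\le\rho_t(W_\nu-U_\nu)+\frac{C+5L_t}{\theta}+4\theta L_tm_\nu .
\]
\end{lemma}

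\begin{proof}
Write $M,\rho,c,q$ for $M_t,\rho_t,c_\nu,m_\nu$. For $i=1,\dots,q$, let $x^i,y^i,\Gamma^i,\V^i$ denote $x_t^k,y_t^k,\Gamma_t^k,\V_t^k$ at the $i$th visit to $\nu$, and let $\Gamma^{q+1}=\Gamma_t^{m+1}$. Set
\[
d^i=y^i-x^i,\qquad w=\sum_{i=1}^qd^i=q(\bar y_\nu-\bar x_\nu),\qquad
\Pi=\sum_{i=1}^q\langle d^i,x^i-c\rangle,\qquad \Omega=\sum_{i=1}^q\|d^i\|^2 .
\]
The center used at the $i$th visit is $c+\theta\sum_{j<i}d^j$. Hence $x^i$ minimizes the $\rho$-strongly convex function
\[
\psi_i(x)=\Gamma^i(x)+\frac\rho2\|x-c\|^2-\rho\theta\sum_{j<i}\langle d^j,x-c\rangle
\]
over $Z=\{x\in X_t:\|x-c\|\le r_t\}$. Define $\psi_{q+1}$ and its minimizer $x^{q+1}$ in the same way, and let $h_i=\psi_i(x^i)$. Then
\begin{equation}\label{growth}
\psi_i(x)\ge h_i+\frac\rho2\|x-x^i\|^2\qquad\text{for all }x\in Z.
\end{equation}

\emph{Comparison of $x^i$ with $y^i$.} By Lemma \ref{ball}, we may take $x=y^i$ in \eqref{growth}. Expanding the squares gives
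\[
\Gamma^i(x^i)-\Gamma^i(y^i)\le\rho\langle d^i,x^i-c\rangle-\rho\theta\sum_{j<i}\langle d^j,d^i\rangle .
\]
Since $2\sum_i\sum_{j<i}\langle d^j,d^i\rangle=\|w\|^2-\Omega$, we obtain
\begin{equation}\label{one}
\sum_{i=1}^q\big[\Gamma^i(x^i)-\Gamma^i(y^i)\big]\le\rho\Pi+\frac{\rho\theta}2\Omega-\frac{\rho\theta}2\|w\|^2 .
\end{equation}

\emph{Residuals at the trial points.} Let $\Delta_i=\|x^{i+1}-x^i\|$ and $u_i=(\Gamma^{i+1}-\Gamma^i)(x^{i+1})\ge0$. By Items 1--3 of Lemma \ref{basic} and Young's inequality,
\begin{equation}\label{res}
\V^i(x^i)-\Gamma^i(x^i)\le(\Gamma^{i+1}-\Gamma^i)(x^i)\le u_i+2M\Delta_i
\le\frac1\theta\Big(u_i+\frac\rho4\Delta_i^2\Big)+4\theta L_t ,
\end{equation}
where we used $\theta\le1$ and $M^2/\rho=L_t$. Next, \eqref{growth} with $x=x^{i+1}$ gives
\begin{align*}
h_{i+1}&=\psi_i(x^{i+1})+u_i-\rho\theta\langle d^i,x^{i+1}-c\rangle\\
&\ge h_i+\frac\rho2\Delta_i^2+u_i-\rho\theta\langle d^i,x^i-c\rangle-\rho\theta\|d^i\|\Delta_i\\
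&\ge h_i+\Big(u_i+\frac\rho4\Delta_i^2\Big)-\rho\theta\langle d^i,x^i-c\rangle-\rho\theta^2\|d^i\|^2 .
\end{align*}
Moreover, $h_{q+1}\le\psi_{q+1}(c)\le\Q_t(c)$ and
\[
h_1\ge\Gamma^1(c)+\min_{s\ge0}\Big(\frac\rho2s^2-Ms\Big)=\Gamma^1(c)-\frac{L_t}2 .
\]
Thus $h_{q+1}-h_1\le C+L_t/2$ by Item 4 of Lemma \ref{basic}. Summing \eqref{res} now yields
\begin{equation}\label{two}
\sum_{i=1}^q\big[\V^i(x^i)-\Gamma^i(x^i)\big]\le\frac{C+L_t/2}{\theta}+\rho\Pi+\rho\theta\Omega+4\theta L_tq .
\end{equation}

\emph{Combining the estimates.} We have $2\langle d^i,x^i-\bar y_\nu\rangle=\|y^i-\bar y_\nu\|^2-\|x^i-\bar y_\nu\|^2-\|d^i\|^2$ and $\rho\|\bar y_\nu-c\|\le\rho r_t\le M$. Therefore
\[
2\rho\Pi=\rho(W_\nu-U_\nu-\Omega)+2\rho\langle w,\bar y_\nu-c\rangle\le\rho(W_\nu-U_\nu-\Omega)+2M\|w\| .
\]
Add \eqref{one}, \eqref{two} and $M\|w\|$, and insert this bound. The coefficient of $\Omega$ is $\rho(3\theta/2-1)\le0$, so the left-hand side of the lemma is at most
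\[
\rho(W_\nu-U_\nu)+3M\|w\|-\frac{\rho\theta}2\|w\|^2+\frac{C+L_t/2}{\theta}+4\theta L_tq .
\]
Finally, $3M\|w\|-\frac{\rho\theta}2\|w\|^2\le9L_t/(2\theta)$.
\end{proof}

We now link the stages. In the definitions below, $\nu$ ranges over the visited nodes of stage $t$. For $t<T$, set $W_t=\sum_\nu W_\nu$, $U_t=\sum_\nu U_\nu$, and
\[
A_t=\sum_\nu m_\nu\Q_t(\bar y_\nu)-\sum_{k=1}^m\Gamma_t^k(y_t^k),\qquad
B_t=\sum_\nu m_\nu\Q_t(\bar x_\nu)-\sum_{k=1}^m\V_t^k(x_t^k).
\]
The function $\Q_t$ is $M_t$-Lipschitz, and there are at most $S=m\theta^2$ nodes. Summing Lemma \ref{track} over them gives
\begin{equation}\label{AB}
A_t\le B_t+\rho_t(W_t-U_t)+m\theta(C+9L_t).
\end{equation}
With $\xi_\nu$ the last realization in $\nu$, we also define the Jensen gaps
\[
J_t=\sum_\nu\Big[\sum_{k\in I_\nu}F_t(y_t^k,x_{t-1}^k;\xi_\nu)-m_\nu F_t(\bar y_\nu,\hat x_\nu;\xi_\nu)\Big]\ge0 .
\]
For $t=1$, the last two arguments of $F_t$ are omitted.

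Each child of a node receives only a random subset of that node's trial points. The following lemma bounds the resulting error.

\begin{lemma}\label{sample}
We have $B_{T-1}\le0$ and, for $1\le t\le T-2$,
\[
\E[B_t]\le\E[A_{t+1}-J_{t+1}]+3Hm\theta .
\]
\end{lemma}

\begin{proof}
The first claim is Jensen's inequality, since $\V_{T-1}^k=\Q_{T-1}$. For the second, fix a node $\nu'=(\nu,\xi)$ of stage $t+1$, let $p_\xi=\PP(\xi_{t+1}=\xi)$, and put
\[
\chi_k=\mathbf 1_{\{k\in I_\nu\}}\big(p_\xi-\mathbf 1_{\{\xi_{t+1}^k=\xi\}}\big).
\]
Terms that refer to an unvisited node are read as zero. Let $\ell$ be an affine minorant of $\QQ_t(\cdot\,;\xi)$ that is exact at $\bar x_\nu$. Its slope has norm at most $M_t$, and
\begin{equation}\label{split}
p_\xi m_\nu\QQ_t(\bar x_\nu;\xi)=p_\xi\sum_{k\in I_\nu}\ell(x_t^k)=m_{\nu'}\ell(\hat x_{\nu'})+\sum_{k}\chi_k\ell(x_t^k).
\end{equation}
Since $\|\bar x_\nu-c_\nu\|\le r_t$, we have $|\ell(c_\nu)-\QQ_t(c_\nu;\xi)|\le2H$. Hence
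\begin{equation}\label{mart}
\sum_k\chi_k\ell(x_t^k)\le\sum_k\chi_k\QQ_t(c_\nu;\xi)+2H\Big|\sum_k\chi_k\Big|+M_t\Big\|\sum_k\chi_k(x_t^k-c_\nu)\Big\| .
\end{equation}
Although $\ell$ depends on the whole cycle, it does not appear on the right-hand side of \eqref{mart}. The event $\{k\in I_\nu\}$, and on this event the points $c_\nu$ and $x_t^k$, are determined before $\xi_{t+1}^k$ is drawn. The three sums on the right are therefore sums of bounded martingale differences. We also have $\sum_k\E[\chi_k^2]\le\E[m_{\nu'}]$, and $M_t\|x_t^k-c_\nu\|\le H$ for $k\in I_\nu$. Orthogonality of martingale differences and the Cauchy--Schwarz inequality give
\[
\E\sum_k\chi_k\ell(x_t^k)\le3H\sqrt{\E[m_{\nu'}]} .
\]
Over the at most $S$ nodes $\nu'$, these bounds add up to at most $3H\sqrt{Sm}=3Hm\theta$.

For the other term of \eqref{split}, we use
\[
\ell(\hat x_{\nu'})\le\QQ_t(\hat x_{\nu'};\xi)\le F_{t+1}(\bar y_{\nu'},\hat x_{\nu'};\xi)+\Q_{t+1}(\bar y_{\nu'}).
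\]
By Step 1c), $F_{t+1}(y_{t+1}^k,x_t^k;\xi_{t+1}^k)=V_t^k(x_t^k;\xi_{t+1}^k)-\Gamma_{t+1}^k(y_{t+1}^k)$. Summing \eqref{split} over $\nu'$ thus gives
\[
\E\sum_\nu m_\nu\Q_t(\bar x_\nu)\le\E\Big[\sum_{k=1}^mV_t^k(x_t^k;\xi_{t+1}^k)+A_{t+1}-J_{t+1}\Big]+3Hm\theta .
\]
The sample $\xi_{t+1}^k$ is independent of $(x_t^k,\Gamma_{t+1}^k)$, so $\E[V_t^k(x_t^k;\xi_{t+1}^k)]=\E[\V_t^k(x_t^k)]$. The claim follows.
\end{proof}

It remains to bound the terms $\rho_tW_t$ in \eqref{AB}. Under strong convexity the Jensen gaps offset them, which is why larger weights $\rho_t$ can be used for types 1 and 2.

\begin{lemma}\label{variance}
For each of the three types,
\[
\sum_{t=1}^{T-1}\big[\rho_t(W_t-U_t)-J_t\big]\le m(T-1)H/\kappa .
\]
\end{lemma}

\begin{proof}
\emph{Type 0.} An average minimizes the sum of squared distances, so $W_\nu\le\sum_{k\in I_\nu}\|y_t^k-c_\nu\|^2\le m_\nu r_t^2$. Hence $\rho_tW_t\le mH^2/L_t=mH/\kappa$.

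\emph{Type 2.} Here $J_t\ge\frac{\mu_t}2W_t$ and $\rho_t=M_t^2/H\le\mu_t/6$, so every term of the sum is nonpositive.

\emph{Type 1.} Since $L_1=H$, the previous argument gives $\rho_1W_1\le J_1$. Let $t\ge2$, and let $\nu$ be a visited node of stage $t$ with parent $\nu^-$. Then
\[
\sum_{k\in I_\nu}\|x_{t-1}^k-\hat x_\nu\|^2\le\sum_{k\in I_\nu}\|x_{t-1}^k-\bar y_{\nu^-}\|^2,
\]
and the right-hand sides add up to $U_{t-1}$. In the definition of $J_t$, replace $x_{t-1}^k$ by $\hat x_\nu$ using the Lipschitz property, and then use strong convexity of $F_t(\cdot,\hat x_\nu;\xi_\nu)$. This gives
\[
J_t\ge\frac{\mu_t}2W_t-M_{t-1}\sum_\nu\sum_{k\in I_\nu}\|x_{t-1}^k-\hat x_\nu\|\ge\frac{M_t^2}{H}W_t-M_{t-1}\sqrt{mU_{t-1}} .
\]
Since $J_t\ge(H/L_t)J_t$, it follows that
\[
\rho_tW_t-J_t\le\frac{H}{L_t}M_{t-1}\sqrt{mU_{t-1}}\le\rho_{t-1}U_{t-1}+\frac{mH^2L_{t-1}}{4L_t^2}=\rho_{t-1}U_{t-1}+\frac{mH}{4\kappa},
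\]
where the equality uses $2\beta_t-\beta_{t-1}=1$. In the sum over $t$, the terms $\rho_{t-1}U_{t-1}$ cancel.
\end{proof}

We can now prove the main result.

\begin{theorem}[Complexity of TSDDP]\label{main}
Assume (A1)--(A3), let $\eps>0$, and run TSDDP with the parameters \eqref{par1}--\eqref{par2}. Let $K$ be the first iteration with $e^K\le\eps$. Then
\[
\E[K]\le2m=2\left\lceil S\Big(12\,\kappa^{\gamma/2}+\frac{\kappa C}{H}\Big)^2\right\rceil,
\qquad
\gamma=\begin{cases}4&\text{for type 0},\\ 4-2^{3-T}&\text{for type 1},\\ 2&\text{for type 2}.\end{cases}
\]
Moreover, $\PP(K>n)\le2^{-\lfloor n/m\rfloor}$ for every integer $n\ge0$.
\end{theorem}

\begin{proof}
The expression for $m$ follows from \eqref{par2} and $\gamma=2+2\beta_{T-1}$. Consider one cycle. For $k\le m$ we have $\V_0^m\ge\V_0^k=F_1(y_1^k)+\Gamma_1^k(y_1^k)$, and therefore
\[
m\,e^m\le A_1-J_1 .
\]
Apply \eqref{AB} and Lemma \ref{sample} alternately for $t=1,\dots,T-1$. Since $9L_t+3H\le12L$, we get
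\[
m\,\E[e^m]\le\E\sum_{t=1}^{T-1}\big[\rho_t(W_t-U_t)-J_t\big]+m(T-1)\theta(C+12L).
\]
Lemma \ref{variance} and \eqref{par3} then give $\E[e^m]\le2(T-1)H/\kappa\le\eps/2$.

As $e^m\ge0$, Markov's inequality shows that the cycle ends with a gap above $\eps$ with probability at most $1/2$, conditionally on all previous cycles. This proves the tail bound. Summing it over $n$ gives $\E[K]\le2m$.
\end{proof}

\begin{remark}
If all $N_t$ equal $1$, one cycle produces a complete near-optimal trajectory. Let $\bar y_t$ and $\bar x_t$ be the averages at stage $t$. The Lipschitz property and Step 1c) give
\[
m\Big[F_1(\bar y_1)+\sum_{t=2}^TF_t(\bar y_t,\bar y_{t-1})-\V_0^m\Big]\le\sum_{t=1}^{T-1}\Big(mM_t\|\bar y_t-\bar x_t\|+\sum_{k=1}^m\big[\V_t^k(x_t^k)-\Gamma_t^k(y_t^k)\big]-J_t\Big).
\]
By Lemmas \ref{track} and \ref{variance}, the right-hand side is at most $m\eps/2$. The bracket on the left is the computable gap used in \cite{BGLM}. For type 1, our exponent $4-2^{3-T}$ is smaller than their exponent $2^{T-1}-1$ when $T\ge4$. The two agree for $T=3$, and theirs is better for $T=2$.
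\end{remark}

Because cuts are shared, nodes that reach nearly the same state need not be distinguished. This allows us to combine Theorem \ref{main}, stage by stage, with the covering argument of \cite{Lan,Lec}.

\begin{corollary}\label{hybrid}
Use the type 0 parameters and fix $\mathcal T\subset\{2,\dots,T-1\}$. For $t\in\mathcal T$, let $G_t\subset X_t$ be a finite set such that every point of $X_t$ is within distance $r_t/(2\kappa)$ of $G_t$. At these stages, replace Steps 1a) and 1b) by the following: let $x_t^k$ be a point of $G_t$ nearest to $y_t^k$, and redefine the current node $\nu=\nu_t^k$ to be this point. Put
\[
S_1=1,\qquad S_t=|G_t|\ \text{ if }t\in\mathcal T,\qquad S_t=N_tS_{t-1}\ \text{ otherwise}.
\]
Then Theorem \ref{main} holds with $S=\max_{t<T}S_t$, both in \eqref{par2} and in the bound.
\end{corollary}

\begin{proof}
The nodes of stage $t$ belong to a fixed set of size $S_t\le S$. For a node $\nu\in G_t$, put $c_\nu=\nu$. Let $B_0=m\,e^m$. Since $B_{T-1}\le0$, it suffices to show that
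\begin{equation}\label{step}
\E[B_{t-1}]\le\E[B_t]+2mH/\kappa,\qquad1\le t<T .
\end{equation}
For $t\notin\mathcal T$, the proofs of \eqref{AB}, of Lemma \ref{sample} for the passage from stage $t-1$ to stage $t$, and of the bounds $B_0\le A_1$ and $\rho_tW_t\le mH/\kappa$ are unchanged. Together with \eqref{par3}, they give \eqref{step}.

For $t\in\mathcal T$, we use Jensen's inequality, then the independence of $\xi_t^k$ and the definition of $y_t^k$, and then the Lipschitz property:
\[
\E[B_{t-1}]\le\E\sum_k(\Q_{t-1}-\V_{t-1}^k)(x_{t-1}^k)\le\E\sum_k(\Q_t-\Gamma_t^k)(y_t^k)\le\frac{mH}\kappa+\E\sum_k(\Q_t-\Gamma_t^k)(x_t^k).
\]
The trial point is constant at each node of stage $t$, so the last sum equals $B_t+\sum_k(\V_t^k-\Gamma_t^k)(x_t^k)$. By Items 2--4 of Lemma \ref{basic}, the residuals at one point of $G_t$ add up to at most $C$. As $SC=m\theta^2C\le mH/\kappa$, this proves \eqref{step}.
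\end{proof}

\begin{remark}
The usual volume argument allows $|G_t|\le(1+4\kappa)^{n_t}$. Suppose that $N_t\le N$ and that any $\ell$ consecutive stages in $\{2,\dots,T-1\}$ include one with $n_t\le d$. Then Corollary \ref{hybrid} applies with $S\le N^{\ell-1}(1+4\kappa)^d$. For fixed $\ell$ and $d$, the number of iterations is polynomial in $T$, $N$ and $H/\eps$, whatever the dimensions of the other stages.
\end{remark}

\section{A matching lower bound for convex problems}\label{seclow}

We now show that, for type 0, another choice of trial points cannot lower the exponents in Theorem \ref{main}. We use the linear span condition that is customary for first-order methods \cite{Nes}. The instances below have nonnegative costs, and each $X_t$ is either $\{0\}$ or a ball centered at $0$.

\begin{definition}
A \emph{span method} starts from the models $\Gamma_t\equiv0$ and accesses the costs only through \emph{solves}. A solve of stage $t$ at $(x,\xi)\in X_{t-1}\times\Xi_t$ returns the value, a minimizer, and a subgradient with respect to $x$ of $\min_{y\in X_t}F_t(y,x;\xi)+\Gamma_t(y)$, where $\Gamma_t$ is the current model. For $t=1$, $x$ and $\xi$ are absent. The models change only by the addition of cuts formed from these answers as in \eqref{cut}. Each point $x$ submitted to stage $t$ lies in the linear span of the minimizers of stage $t-1$ and the subgradients of stage $t$ returned so far.
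\end{definition}

The order of the solves and the rule for choosing $x$ and $\xi$ are otherwise arbitrary and may be random. SDDP and BSDDP are span methods. So is TSDDP on these instances, with the type 0 parameters, $\Gamma_t^0\equiv0$ and $x_t^0=0$. Indeed, $z_\nu$ lies in the span by induction. Projection onto the span preserves $\Gamma_t^k$ and feasibility in \eqref{prox}, and it does not increase the distance to $z_\nu$, so $x_t^k$ lies in the span too. Each iteration of these three methods makes at most two solves at a stage with a single realization.

\begin{theorem}\label{lower}
Let $0<\eps\le1/3$ and let $N,h\ge1$ be integers. In each case below there are a type 0 problem with $H=4$ and a valid rule for returning minimizers and subgradients such that every span method needs the stated number of solves, on every run, before its lower bound $\min_{X_1}(F_1+\Gamma_1)$ reaches $\Q_0^*-\eps$.
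\begin{enumerate}
\item For $T=3$, $N_2=N$ and $N_3=1$: more than $N/(648\,\eps^4)$ solves of stage $3$.
\item For $T=2h+1$ and all $N_t=1$: at least $h^4/(324\,\eps^4)$ solves of some stage.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case take $h=1$. Let $P=\lfloor h^2/(9\eps^2)\rfloor$, $n=P^2$ and $\alpha=P^{-1/2}$. Then
\[
h\alpha\ge3\eps,\qquad n\ge h^4/(324\,\eps^4).
\]

\emph{The three-stage problem.} Let $\xi_2$ be uniform on $\{1,\dots,N\}$. Take an orthonormal family of vectors $u_{\xi,l}$ and $v_{\xi,q}$, for $\xi\le N$, $l\le P$ and $q\le n$. Put $v_{\xi,n+1}=0$ and $b(q)=\min\{\lceil q/P\rceil,P\}$, and define
\[
a_{\xi,q}=\alpha\sum_{l\le b(q)}u_{\xi,l}+v_{\xi,q}\quad(1\le q\le n+1),\qquad
y_{\xi,q}=u_{\xi,b(q)}-\alpha\sum_{j\le q,\ b(j)=b(q)}v_{\xi,j}\quad(1\le q\le n).
\]
All these vectors have norm at most $\sqrt2$, and $\|a_{\xi,n+1}\|=1$. Direct computation gives
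\begin{equation}\label{inner}
\langle a_{\xi',j},y_{\xi,q}\rangle=0\quad\text{if }\xi'\ne\xi\text{ or }j\le q,\qquad\langle a_{\xi,n+1},y_{\xi,q}\rangle=\alpha .
\end{equation}
Let $Y_\xi$ be the convex hull of $y_{\xi,1},\dots,y_{\xi,n}$. Let $X_1=X_3=\{0\}$, let $X_2$ be the ball of radius $\sqrt2$, and set
\[
F_1=0,\qquad F_2(y,x;\xi)=\operatorname{dist}(y,Y_\xi),\qquad F_3(y,x)=\max\Big\{0,\max_{\xi,q}\langle a_{\xi,q},x\rangle\Big\}.
\]
With $M_1=M_2=\sqrt2$ we have $H=4$. By \eqref{inner}, $\Q_2(y)\ge\langle a_{\xi,n+1},y\rangle\ge\alpha-\operatorname{dist}(y,Y_\xi)$. Hence
\begin{equation}\label{opt}
\QQ_1(0;\xi)\ge\alpha\qquad\text{for every }\xi .
\end{equation}

\emph{The answers.} Keep counters $q_\xi\in\{1,\dots,n+1\}$, initially equal to $1$. Let $E$ be the span of all $u_{\xi,l}$ with $l\le b(q_\xi)$ and all $v_{\xi,j}$ with $j\le q_\xi$. We maintain two properties:
\begin{itemize}
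\item all minimizers of stage $2$ and subgradients of stage $3$ returned so far lie in $E$;
\item $\Gamma_2$ is the maximum of $0$ and of some functions $\langle a_{\xi,j},\cdot\rangle$ with $j\le q_\xi$.
\end{itemize}
A point $x$ submitted to stage $3$ lies in $E$. For fixed $\xi$, the value $\langle a_{\xi,j},x\rangle$ is then the same for all $j>q_\xi$. So the maximum defining $F_3$ is attained by the zero function or by a piece with $j\le q_\xi+1$. Return the slope of such a function and, if it is $a_{\xi,j}$, replace $q_\xi$ by $\max\{q_\xi,j\}$. The resulting cut is that linear function itself.

Now consider a solve of stage $2$ with realization $\xi$. If $q_\xi\le n$, return $y_{\xi,q_\xi}\in E$. By \eqref{inner} its objective value is $0$, so it is optimal. If $q_\xi=n+1$, then $Y_\xi\subset E$. Projection onto $E$ does not increase the objective, so we can return a minimizer in $E$. Both properties are preserved.

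\emph{Proof of Item 1.} A solve of stage $3$ raises at most one counter, by one unit. After at most $Nn/2$ such solves, at least $N/2$ counters are therefore still at most $n$. For these realizations, every value returned by stage $2$ was $0$. For the others, it was at most $\QQ_1(0;\xi)$. By \eqref{opt}, the lower bound is at most $\Q_0^*-\alpha/2<\Q_0^*-\eps$.

\emph{Proof of Item 2.} Take $N=1$ and use the sets and costs of stages $2$ and $3$ above at stages $2i$ and $2i+1$, for $i=1,\dots,h$. Each copy has its own counter. Since $X_{2i+1}=\{0\}$, the copies do not interact, and $\Q_0^*\ge h\alpha>\eps$ by \eqref{opt}. As long as every stage has been solved fewer than $n$ times, all counters are at most $n$. By induction on the solves, every even stage then returns the value $0$, every odd-stage model remains zero, and the answers described above remain valid. The lower bound thus stays equal to $0$.
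\end{proof}

\begin{remark}
The condition $e^k\le\eps$ implies $\V_0^k\ge\Q_0^*-\eps$. On the two families of Theorem \ref{lower}, Theorem \ref{main} gives $O(N\eps^{-4})$ and $O(T^4\eps^{-4})$ iterations, respectively. Both bounds are therefore optimal among span methods up to absolute constants. The lower bound uses unfavorable choices among optimal solutions and subgradients, which Theorem \ref{main} allows. It does not cover methods that alter the objective of the stage problems.
\end{remark}

\section{Conclusion}

Changing the trial points is enough to give SDDP a dimension-free iteration bound that is linear in the number of scenarios and otherwise of degree at most four in $T$ and in $1/\eps$. For convex problems, the exponent $4$ is optimal among span methods. Strong convexity lowers it to $4-2^{3-T}$ in the setting of \cite{BG} and to $2$ for problems of type 2. We do not know whether these last two exponents are optimal. Extending the analysis to inexact solves and to risk-averse objectives also remains open.

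\section{Appendix}

The two facts below are standard. In both, $Y$ is a nonempty compact convex set.

\begin{lemma}\label{value}
Let $G\in\F_0(M)$ and let $\Gamma$ be convex and continuous on $Y$. Then $V(x)=\min_{y\in Y}G(y,x)+\Gamma(y)$ is convex and $M$-Lipschitz on $\R^n$. It has subgradients everywhere, and they have norm at most $M$.
\end{lemma}

\begin{proof}
The minimum is finite by compactness. Partial minimization preserves convexity, and a finite-valued infimum of $M$-Lipschitz functions is $M$-Lipschitz. A finite convex function on $\R^n$ is subdifferentiable, and $s\in\partial V(x)$ implies $\|s\|^2\le V(x+s)-V(x)\le M\|s\|$.
\end{proof}

\begin{lemma}\label{sens}
Let $G\in\F_1(M',\mu)$, and let $\Gamma$ and $\Gamma'$ be convex and $M$-Lipschitz on $Y$. If $y$ minimizes $G(\cdot,x)+\Gamma$ and $y'$ minimizes $G(\cdot,x')+\Gamma'$ over $Y$, then
\[
\mu\|y-y'\|^2\le2M'\|x-x'\|+2M\|y-y'\| .
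\]
The same holds without the first term on the right if $G$ is a $\mu$-strongly convex function of $y\in Y$ alone.
\end{lemma}

\begin{proof}
Adding the quadratic growth inequalities at the two minimizers gives
\[
\mu\|y-y'\|^2\le[G(y',x)-G(y',x')]+[G(y,x')-G(y,x)]+[\Gamma(y')-\Gamma(y)]+[\Gamma'(y)-\Gamma'(y')].
\]
Each bracket is bounded by the corresponding Lipschitz estimate.
\end{proof}

\end{document}
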